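\documentclass[onecolumn]{IEEEtran}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,cite}

\newcommand{\Rr}{\mathbb{R}}
\newcommand{\Zz}{\mathbb{Z}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\Hm}{\mathcal{H}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\cf}{\mathbf{1}}
\newcommand{\V}[1]{\mathbf{#1}}
\newcommand{\Tan}{\operatorname{Tan}}
\renewcommand{\epsilon}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}

\begin{document}
\title{Typicality for stratified sources with memory}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A \emph{stratified source} is a stationary ergodic process in Euclidean space whose block laws are mixtures of rectifiable measures. Its strata need not be products, so the known equipartition theorems do not apply to its Hausdorff densities. We prove such a theorem when the \emph{dimension shared by past and future} is almost surely finite. The upper limit $h$ of the information per letter is then constant. If $h<\infty$, the information per letter converges to $h$ in probability, and it converges almost surely unless its lower limit is $-\infty$. If $h$ is finite, the source concentrates on typical strata whose number, dimension and individual Hausdorff volume we determine to first order. This extends Vigneaux's theorem for memoryless sources of finite entropy, and in that case it yields the lower bound, which he left open, for the volume of every doubly typical stratum. The dimensional hypothesis is sharp: equipartition can fail when the shared dimension diverges arbitrarily slowly, even with bounded information per letter. Both the dimensional hypothesis and $h<\infty$ hold for ergodic outputs of piecewise polynomial systems with absolutely continuous inputs, provided the output has a logarithmic moment.
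\end{abstract}

\begin{IEEEkeywords}
asymptotic equipartition property, stratified measures, rectifiable measures, Hausdorff measure, ergodic sources, entropy rate, submodularity
\end{IEEEkeywords}

\section{Introduction}

Let $\rho$ be a probability measure on $\Rr^d$ that is \emph{stratified}: it has a density $f$ with respect to $\mu=\sum_m \Hm^m|_{E_m}$, where $\Hm^m$ is the $m$-dimensional Hausdorff measure and the $E_m$ are disjoint rectifiable sets of dimension $m$. Its generalized entropy is $H_\mu(\rho)=-\int\ln f\dd\rho$. If $X$ has law $\rho$ and $Y$ is the dimension of the set that contains $X$, this entropy splits as $H(Y)+H(X|Y)$.

Building on the work of Koliander, Pichler, Riegler and Hlawatsch on rectifiable measures \cite{Koliander}, Vigneaux \cite[Thm.~1]{Vigneaux} proved an asymptotic equipartition property (AEP) that explains both terms; see also \cite{Vigneaux2}. When the entropy is finite, $\rho^{\otimes n}$ concentrates on about $\e^{nH(Y)}$ strata $E_{y_1}\times\cdots\times E_{y_n}$ of dimension close to $n\Ex Y$. The typical part of each one has volume at most about $\e^{nH(X|Y)}$. He showed that this bound is attained by a family of strata of full exponential growth rate, and asked for a lower bound valid in every typical stratum.

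That theorem concerns independent letters. To see what memory changes, consider a signal that is redrawn at each step with probability $q\in(0,1)$, from a bounded density $g$ on $[0,1]$, and otherwise keeps its value. A single letter has an absolutely continuous law. A block, however, lies in a subspace of piecewise constant sequences, of dimension about $nq$. Each run of length $\ell$ stretches the volume of this subspace by $\sqrt\ell$. The law of large numbers, applied to the runs, shows that the Hausdorff density $f_n$ of the block satisfies
\begin{equation}\label{eq:hold}
-\frac1n\ln f_n(X_1,\dots,X_n)\to H(q,1-q)-q\int g\ln g+\frac{q^2}{2}\sum_{\ell\ge1}(1-q)^{\ell-1}\ln\ell .
\end{equation}
The last term records the position of the strata in $\Rr^n$ and has no memoryless counterpart. The example is also outside the ergodic theorem for densities of Barron \cite{Barron} and Orey \cite{Orey}, which requires reference measures that are Markov of finite order. Here the volume added by a new letter depends on the entire current run.

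We treat general stationary ergodic sources with stratified block laws. Let $D_n$ be the dimension of the stratum that contains $(X_1,\dots,X_n)$, and let $I_n=-\ln f_n(X_1,\dots,X_n)$. Let $\Gamma_n$ be the sum of the dimensions of two adjacent blocks of length $n$, minus the dimension of their concatenation. It increases to a limit $\Gamma$, the \emph{shared dimension}. This limit is zero for memoryless sources, for discrete sources and for sources with Lebesgue densities. It is at most one in the example above.

Our main result, Theorem~\ref{thm:main}, assumes that $\Gamma<\infty$ almost surely. It says that $h=\limsup I_n/n$ is constant, that $I_n/n\to h$ in probability whenever $h<\infty$, and that
\begin{equation}\label{eq:iff}
I_n/n\text{ converges a.s.\ to a finite constant}\iff \sup_n|I_n|/n<\infty\text{ a.s.}
\end{equation}
No mixing, integrability or smoothness is required. When $h$ is finite, the block law concentrates on about $\e^{nh_Y}$ strata, each with dimension about $n\bar m$ and typical volume about $\e^{n(h-h_Y)}$. Here $\bar m$ and $h_Y$ are the mean and the entropy rate of a finite-valued process, namely the dimension that each letter adds to its past. For memoryless sources of finite entropy, the two-sided volume estimate holds in \emph{every} strongly typical stratum (Corollary~\ref{cor:iid}). This settles the first problem in the final section of \cite{Vigneaux}.

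Two further theorems describe the reach of the hypotheses. Theorem~\ref{thm:systems} verifies $\Gamma<\infty$ and $h<\infty$ for ergodic outputs of piecewise polynomial systems, given absolutely continuous inputs and a logarithmic moment. Theorem~\ref{thm:sharp} shows that no bound $\Gamma_n\le\gamma(n)$ with $\gamma(n)\to\infty$ can replace $\Gamma<\infty$.

The geometric ingredient is a submodularity inequality for Hausdorff densities, valid on the event where the dimensions add up (Proposition~\ref{prop:submod}). A chain rule and subadditivity for rectifiable vectors appear in \cite{Koliander}, where the chain rule comes from the coarea formula. We add a small Gaussian noise instead, which avoids any nondegeneracy condition on projections. Small-noise expansions on manifolds are well known \cite{LIDL,Brosse}; we need only their leading term. The ergodic part adapts the martingale bound of \cite{Barron} and the sandwich argument of Algoet and Cover \cite{AlgoetCover} to an induced transformation. The alternative behind \eqref{eq:iff} is akin to Tanny's zero-one law for stationary sequences \cite{Tanny}.

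Singular block laws of processes with memory were studied by Charusaie, Rini and Amini \cite{ARMA}. They showed that ARMA processes with discrete-continuous excitation have affinely singular blocks and evaluated their dimension rates. Our concern is the finer question of volume. That equipartition may fail for general reference measures has been known since Kieffer's example \cite{Kieffer}. In Theorem~\ref{thm:sharp} the reference measures are Hausdorff measures, fixed by the source itself.

\subsection*{Organization of the paper}
Section~\ref{sec:prelim} gathers the tools from geometric measure theory and ergodic theory. Section~\ref{sec:submod} proves the submodularity inequality. Section~\ref{sec:sources} develops the theory of stratified sources and ends with the AEP. Section~\ref{sec:scope} contains the special cases, the application to systems and the counterexamples. The proof of Theorem~\ref{thm:systems} is in the appendix.

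\subsection*{Notation}
Logarithms are natural. We write $B(x,r)$ for a Euclidean ball and $\cf_G$ for the indicator of $G$. A bold letter $\V y$ is a word $(y_1,\dots,y_n)$, and $N(m;\V y)$ counts the occurrences of $m$ in it. Relations between random variables hold almost surely (a.s.). A constant is called finite if it is a real number.

\section{Preliminaries}\label{sec:prelim}

\subsection{Stratified measures}

We call a Borel set \emph{$m$-rectifiable} if countably many Lipschitz images of $\Rr^m$ cover it up to an $\Hm^m$-null set. For $m=0$ this means that the set is countable. A measure is $m$-rectifiable if it has a density with respect to $\Hm^m$ restricted to such a set. Rectifiable measures of different dimensions are mutually singular. The following definition is therefore equivalent to that of \cite{Vigneaux}.

\begin{definition}
A probability measure $\rho$ on $\Rr^k$ is \emph{stratified} if
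\begin{equation}\label{eq:strat}
\rho=\sum_{m=0}^k f\,\Hm^m|_{E_m},
\end{equation}
where the $E_m$ are disjoint, possibly empty, $m$-rectifiable sets and $f$ is Borel, positive and finite on their union. A random vector $A$ with such a law is also called stratified. Its \emph{dimension} $D(A)$ is the index $m$ such that $A\in E_m$, and its \emph{information} is $I(A)=-\ln f(A)$. The empty vector has $D=I=0$.
\end{definition}

\begin{lemma}\label{lem:blowup}
For $\rho$-almost every $x\in E_m$ there is an $m$-dimensional linear subspace $\Tan_x$ such that, for every continuous compactly supported $\phi$,
\begin{equation}\label{eq:blowup}
\lim_{s\downarrow0}s^{-m}\int\phi\Big(\frac{y-x}{s}\Big)\dd\rho(y)=f(x)\int_{\Tan_x}\phi\dd\Hm^m .
\end{equation}
\end{lemma}
\begin{IEEEproof}
For the measure $\nu=f\Hm^m|_{E_m}$ in place of $\rho$, this is the existence of approximate tangent spaces \cite[Thm.~2.83]{AFP}; the case $m=0$ is immediate. Since $\rho-\nu$ is singular to $\nu$, the Besicovitch differentiation theorem \cite[Thm.~2.22]{AFP} gives $(\rho-\nu)(B(x,r))=o(\nu(B(x,r)))=o(r^m)$ at $\nu$-almost every $x$. Hence $\rho-\nu$ does not contribute to the limit.
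\end{IEEEproof}

In particular $\rho(B(x,r))$ has exact order $r^m$ as $r\downarrow0$, and $D(A)$ and $I(A)$ are determined a.s.\ by the law of $A$. A ball around $(a,b)$ has no more mass than its projection around $a$. Thus, if $A$ and $(A,B)$ are stratified,
\begin{equation}\label{eq:mono}
D(A,B)\ge D(A).
\end{equation}

\begin{lemma}\label{lem:smooth}
Let $p_s$ be the Lebesgue density of $A+sZ$, where $A$ has law \eqref{eq:strat} and $Z$ is an independent standard Gaussian vector. For $\rho$-almost every $x\in E_m$ and every $z\in\Rr^k$,
\begin{equation}\label{eq:smooth}
\lim_{s\downarrow0}(2\pi s^2)^{(k-m)/2}p_s(x+sz)=f(x)\,\e^{-\operatorname{dist}(z,\Tan_x)^2/2}.
\end{equation}
\end{lemma}
\begin{IEEEproof}
The expression under the limit is that of \eqref{eq:blowup} with $\phi(t)=(2\pi)^{-m/2}\e^{-|z-t|^2/2}$. There is a $C_x$ with $\rho(B(x,r))\le C_xr^m$ for all $r>0$. The rescaled measures in \eqref{eq:blowup} therefore give mass at most $C_xr^m$ to $B(0,r)$, uniformly in $s$. Summing over dyadic shells shows that the tails of $\phi$ contribute uniformly little, so \eqref{eq:blowup} holds for this $\phi$. Integrating $\phi$ over $\Tan_x$ gives the right-hand side of \eqref{eq:smooth}.
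\end{IEEEproof}

\subsection{Martingales and return times}

A nonnegative supermartingale that starts at $1$ converges a.s.\ to a finite limit, and its supremum exceeds $t$ with probability at most $1/t$ \cite{Williams}.

Let $\theta$ be an invertible ergodic transformation of a probability space, let $\Pp(G)>0$, and let $\tau$ be the first return time to $G$. The induced map on $G$ is ergodic, and $\Ex(\tau\cf_G)=1$ by Kac's lemma \cite[Ch.~2]{Petersen}. Let $t_0<t_1<\cdots$ be the times $t\ge r$ at which $\theta^t\omega\in G$, for some fixed $r$. Birkhoff's theorem for the induced map gives $t_N/N\to1/\Pp(G)$, hence $t_{N+1}/t_N\to1$. It also gives
\begin{equation}\label{eq:induced}
\frac1{t_N}\sum_{i<N}\phi(\theta^{t_i}\omega)\to\Ex(\phi\cf_G)\in[-\infty,\infty)
\end{equation}
for every $\phi$ whose positive part is integrable on $G$.

\section{Submodularity of dimension and information}\label{sec:submod}

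Information is not subadditive for stratified vectors. If $U$ is uniform on $[0,1]$, then $I(U)=0$ but $I(U,U)=\ln\sqrt2$. The next result shows that a loss of dimension is the only obstruction.

\begin{proposition}\label{prop:submod}
Suppose that $B$, $(A,B)$, $(B,C)$ and $(A,B,C)$ are stratified, where $B$ may be empty. Set
\begin{align*}
\Delta&=D(A,B)+D(B,C)-D(A,B,C)-D(B),\\
\Lambda&=I(A,B,C)+I(B)-I(A,B)-I(B,C).
\end{align*}
Then $\Delta\ge0$ and $\Ex\big(\cf_{\{\Delta=0\}}\e^{\Lambda}\mid B,C\big)\le1$.
\end{proposition}
\begin{IEEEproof}
Let $(A_s,B_s,C_s)=(A,B,C)+sZ$, with $Z$ an independent standard Gaussian vector. All marginals of this vector have positive Lebesgue densities. Evaluate them at the noisy vector and put
\[
L_s=\frac{p_s^{AB}\,p_s^{BC}}{p_s^{ABC}\,p_s^{B}} .
\]
For bounded continuous $g\ge0$, integrating out the first variable gives
\begin{equation}\label{eq:ratio}
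\Ex\big(L_s\,g(B_s,C_s)\big)=\int\frac{p_s^{AB}p_s^{BC}}{p_s^B}\,g=\Ex\, g(B_s,C_s).
\end{equation}
Apply Lemma~\ref{lem:smooth} to the four densities. The ambient dimensions cancel, and a.s.
\[
(2\pi s^2)^{-\Delta/2}L_s\to\e^{\Lambda+\chi/2},\qquad \chi=\chi_{ABC}+\chi_B-\chi_{AB}-\chi_{BC}.
\]
Here $\chi_{AB}$ is the squared distance from the $AB$-part of $Z$ to the tangent space at $(A,B)$, and similarly for the other terms. These quantities are measurable by \eqref{eq:smooth}.

On $\{\Delta<0\}$ we have $L_s\to\infty$. Since $\Ex L_s=1$, Fatou's lemma shows that this event is null. Fatou's lemma applied to \eqref{eq:ratio} also gives
\begin{equation}\label{eq:fatou}
\Ex\big(\cf_{\{\Delta=0\}}\e^{\Lambda+\chi/2}g(B,C)\big)\le\Ex\, g(B,C).
\end{equation}
The mean squared distance from a standard Gaussian vector to a subspace is the codimension of the subspace. Hence $\Ex(\chi\mid A,B,C)=\Delta$. By Jensen's inequality, $\Ex(\e^{\chi/2}\mid A,B,C)\ge1$, so \eqref{eq:fatou} remains true with $\chi$ deleted. An inequality between finite Borel measures can be tested on bounded continuous $g\ge0$, and the claim follows.
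\end{IEEEproof}

\section{Stratified sources}\label{sec:sources}

\subsection{Definition and shared dimension}

\begin{definition}
A \emph{stratified source} is a stationary ergodic process $(X_j)_{j\in\Zz}$ in $\Rr^d$ such that $(X_1,\dots,X_n)$ is stratified for every $n$.
\end{definition}

We work on the sequence space, with shift $\theta$. For $a\le b$, let $X_{a,b}=(X_{a+1},\dots,X_b)$, $D_{a,b}=D(X_{a,b})$ and $I_{a,b}=I(X_{a,b})$. We abbreviate $D_n=D_{0,n}$ and $I_n=I_{0,n}$. The law of $X_{0,n}$ is $\rho_n$, with density $f_n$ and sets $E_{n,m}$ as in \eqref{eq:strat}.

For integers $a\le b\le c\le n$, Proposition~\ref{prop:submod} applies to $X_{a,b}$, $X_{b,c}$ and $X_{c,n}$, with
\begin{align*}
\Delta(a,b,c,n)&=(D_{b,n}-D_{b,c})-(D_{a,n}-D_{a,c}),\\
\Lambda(a,b,c,n)&=(I_{a,n}-I_{a,c})-(I_{b,n}-I_{b,c}).
\end{align*}
For $u<v$, the number $\kappa(u,v)=\Delta(u-1,u,v-1,v)$ is a nonnegative integer. We call $(u,v)$ a \emph{link} if $\kappa(u,v)>0$. Telescoping in both indices gives
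\begin{equation}\label{eq:links}
\Delta(a,b,c,n)=\sum_{a<u\le b}\ \sum_{c<v\le n}\kappa(u,v).
\end{equation}

\begin{definition}
Let $\Gamma_n=D_{-n,0}+D_{0,n}-D_{-n,n}$. The \emph{shared dimension} of the source is
\[
\Gamma=\lim_n\Gamma_n=\sum_{u\le0<v}\kappa(u,v).
\]
\end{definition}

For a linear code, the analogous quantity is the dimension of the minimal state space \cite{ForneyTrott}.

\emph{In the rest of this section we assume that $\Gamma<\infty$ a.s.} Say that a pair $(b,c)$ with $b\le c$ \emph{separates} if there is no link $(u,v)$ with $u\le b$ and $v>c$. This property persists when $b$ decreases or $c$ increases. Only finitely many links satisfy $u\le0<v$, so there is a least integer $R\ge0$ such that both $(-R,0)$ and $(0,R)$ separate.

For $j\ge1$ define
\[
Y_j=D_j-D_{j-1},\qquad M_j=\lim_{a\to-\infty}(D_{a,j}-D_{a,j-1}).
\]
The limit exists because its argument decreases as $a$ decreases, starting from $D_{j-1,j}\le d$, and is nonnegative by \eqref{eq:mono}. Thus $Y_j$ and $M_j$ take values in $\{0,\dots,d\}$. The process $(M_j)$ is stationary and ergodic. We denote its mean by $\bar m$ and its Shannon entropy rate by $h_Y$. By \eqref{eq:links},
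\begin{equation}\label{eq:YM}
Y_j-M_j=\sum_{u\le0}\kappa(u,j)\ge0,\qquad \sum_{j\ge1}(Y_j-M_j)=\Gamma .
\end{equation}

\subsection{Conditioning on the past}

\begin{lemma}\label{lem:past}
There is an a.s.\ finite random variable $K$ such that, whenever $(b,c)$ separates, $a\le b$ and $n\ge c$,
\begin{equation}\label{eq:star}
I_{a,n}-I_{a,c}\le I_{b,n}-I_{b,c}+K+4\ln(2+|b|+|n|).
\end{equation}
Moreover, the limits $J_j=\lim_{a\to-\infty}(I_{a,j}-I_{a,j-1})$ exist in $[-\infty,\infty)$, and \eqref{eq:star} also holds with $S_{c,n}=\sum_{c<j\le n}J_j$ on the left.
\end{lemma}
\begin{IEEEproof}
Fix $b\le c\le n$. For $a\le b$ put
\begin{equation}\label{eq:supermart}
\zeta_a=\cf_{\{\Delta(a,b,c,n)=0\}}\,\e^{\Lambda(a,b,c,n)}.
\end{equation}
This is a function of $X_{a,n}$, and $\zeta_b=1$. Both $\Delta$ and $\Lambda$ are additive in their first two arguments, and $\Delta\ge0$. Therefore
\[
\zeta_{a-1}=\zeta_a\,\cf_{\{\Delta(a-1,a,c,n)=0\}}\,\e^{\Lambda(a-1,a,c,n)}.
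\]
Proposition~\ref{prop:submod} gives $\Ex(\zeta_{a-1}\mid X_{a,n})\le\zeta_a$. So $\zeta_b,\zeta_{b-1},\dots$ is a nonnegative supermartingale, and
\[
\Pp\Big(\sup_a\zeta_a>(2+|b|+|n|)^4\Big)\le(2+|b|+|n|)^{-4}.
\]
These bounds are summable over $(b,c,n)$, since $c$ takes at most $1+|b|+|n|$ values. By the Borel--Cantelli lemma only finitely many of the events occur. Each supremum is finite, so $K$ can absorb the exceptions. When $(b,c)$ separates, the indicator in \eqref{eq:supermart} equals one for all $a$, and \eqref{eq:star} follows.

For each $j$, some pair $(b,j-1)$ separates. The corresponding supermartingale with $n=j$ has a finite limit, which gives the existence of $J_j$. The last assertion follows by letting $a\to-\infty$ in \eqref{eq:star}.
\end{IEEEproof}

The sequence $(J_j)$ is stationary, but we do not know that it is integrable. We shall instead sum it between visits to a suitable set.

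\subsection{Existence of the entropy rate}

\begin{lemma}\label{lem:const}
The upper limit $h=\limsup_nI_n/n$ is a.s.\ a constant in $[-\infty,\infty]$.
\end{lemma}
\begin{IEEEproof}
The variables $h_a=\limsup_nI_{a,n}/n=h_0\circ\theta^a$ form a stationary sequence. By \eqref{eq:star} with $c=0$, we have $h_a\le h_b$ for $a\le b\le-R$. Hence $h_a$ converges a.s.\ as $a\to-\infty$. The limit is invariant, so it is constant. All the $h_a$ have the same law, which must be the law of the limit.
\end{IEEEproof}

\begin{proposition}\label{prop:rate}
Suppose that $h<\infty$.
\begin{enumerate}
\item $I_n/n\to h$ in probability.
\item Either $I_n/n\to h$ a.s., or $\liminf I_n/n=-\infty$ a.s.
\item If $\Ex J_1^+<\infty$, then $h=\Ex J_1$ and $I_n/n\to h$ a.s.
\end{enumerate}
\end{proposition}
\begin{IEEEproof}
If $h=-\infty$, the convergence is trivial. In that case Lemma~\ref{lem:past} with $(b,c)=(0,R)$ gives $S_{R,n}/n\to-\infty$, so part 3 follows from Birkhoff's theorem. From now on $h$ is finite.

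\emph{Choice of a set.} By \eqref{eq:star} with $(b,c)=(-R,0)$, and because $h_a=h$ for all $a$, the variable
\[
U=\sup_{a\le-R}\ \sup_{n\ge1}\frac{I_{a,n}-I_{a,0}}{n}
\]
is a.s.\ finite. Hence the probability of $G_r=\{R\le r,\ U\le r\}$ tends to one as the integer $r$ grows. Fix $r$ and any $G\subset G_r$ of positive probability. Let $\tau$ and $r\le t_0<t_1<\cdots$ be as in \eqref{eq:induced}.

\emph{Upper bound.} For $k\ge r$, define on $G$
\[
\phi_k=\sup_{a\le-k}(I_{a,\tau}-I_{a,0}).
\]
These functions are bounded above by the integrable function $r\tau$, and they decrease to $S_{0,\tau}$. If $t_i\ge k$, then $I_{t_{i+1}}-I_{t_i}\le\phi_k\circ\theta^{t_i}$. If $t_N\le n<t_{N+1}$, then $I_n-I_{t_N}\le r(n-t_N)=o(n)$. So \eqref{eq:induced} gives $h\le\Ex(\phi_k\cf_G)$. By monotone convergence,
\begin{equation}\label{eq:hprime}
h\le h':=\Ex(S_{0,\tau}\cf_G)\le r .
\end{equation}
Thus $h'$ is finite, and $S_{t_0,t_N}/t_N\to h'$ by \eqref{eq:induced}. In particular $J_j$ is finite for all large $j$. By stationarity it is finite for all $j$.

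\emph{Comparison with the additive process.} Put $F_n=I_n-S_{0,n}$. Since $R\circ\theta^{t_0}\le r\le t_0$, the pair $(0,n)$ separates for every $n\ge t_0$. The last assertion of Lemma~\ref{lem:past} then reads
\begin{equation}\label{eq:almostinc}
F_n\le F_{n'}+K+4\ln(2+n'),\qquad t_0\le n\le n'.
\end{equation}
Taking $n=t_0$ shows that $\liminf F_n/n\ge0$. On the other hand, $\limsup_N F_{t_N}/t_N\le h-h'\le0$ by \eqref{eq:hprime}. Consequently $h'=h$ and $F_{t_N}/t_N\to0$. For $t_N\le n<t_{N+1}$ we use \eqref{eq:almostinc} with $n'=t_{N+1}$, and conclude that a.s.
\begin{equation}\label{eq:additive}
I_n=S_{0,n}+o(n),\qquad I_{t_N}/t_N\to h .
\end{equation}

\emph{Conclusion.} Let $\delta>0$. By \eqref{eq:additive}, only finitely many $n$ satisfy both $\theta^n\omega\in G$ and $|I_n/n-h|>\delta$. Hence
\[
\limsup_n\Pp(|I_n/n-h|>\delta)\le1-\Pp(G).
\]
Taking $G=G_r$ and $r\to\infty$ proves part 1.

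By \eqref{eq:additive}, $\liminf I_n/n=\liminf S_{0,n}/n$. The latter is invariant, hence constant. If it is not $-\infty$, then
\[
G=G_r\cap\{S_{0,n}\ge-rn\text{ for all }n\ge1\}
\]
has positive probability for large $r$. With this $G$ we have $S_{0,n}\ge S_{0,t_N}-r(n-t_N)$ for $t_N\le n<t_{N+1}$. So the lower limit is $h$, which proves part 2. Part 3 follows from \eqref{eq:additive} and Birkhoff's theorem.
\end{IEEEproof}

\subsection{Typical strata}

We label strata by the \emph{dimension profile} $\V Y=(Y_1,\dots,Y_n)$, which is a function of the block $X_{0,n}$. For $\V y\in\{0,\dots,d\}^n$, put $m(\V y)=\sum_jy_j$ and
\[
\Sigma_{\V y}=\{\V x\in(\Rr^d)^n:(x_1,\dots,x_j)\in E_{j,\,y_1+\cdots+y_j}\text{ for }1\le j\le n\}.
\]
The strata $\Sigma_{\V y}$ are disjoint, and $\Sigma_{\V y}$ is $m(\V y)$-rectifiable. Its probability is $Q_n(\V y)=\Pp(\V Y=\V y)$.

\begin{lemma}\label{lem:profile}
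$-\frac1n\ln Q_n(\V Y)\to h_Y$ in probability.
\end{lemma}
\begin{IEEEproof}
Fix $\delta,\eta>0$. By \eqref{eq:YM} there is an $r$ such that, with probability at least $1-\eta$, $Y_j=M_j$ for all $j>r$. By the Shannon--McMillan theorem, $(M_{r+1},\dots,M_n)$ lies with probability tending to one in a set $B_n$ of at most $\e^{n(h_Y+\delta)}$ words, each of probability at most $\e^{-n(h_Y-\delta)}$. Let $G_n$ be the event that $(Y_{r+1},\dots,Y_n)=(M_{r+1},\dots,M_n)\in B_n$.

On $G_n$ the profile takes at most $(d+1)^r\e^{n(h_Y+\delta)}$ values. Thus
\[
\Pp\big(G_n,\ Q_n(\V Y)<\e^{-n(h_Y+2\delta)}\big)\le(d+1)^r\e^{-n\delta}.
\]
At most $\e^{n(h_Y-2\delta)}$ words satisfy $Q_n(\V y)>\e^{-n(h_Y-2\delta)}$, and every word satisfies $\Pp(G_n,\V Y=\V y)\le\e^{-n(h_Y-\delta)}$. Thus
\[
\Pp\big(G_n,\ Q_n(\V Y)>\e^{-n(h_Y-2\delta)}\big)\le\e^{-n\delta}.
\]
Since $\liminf\Pp(G_n)\ge1-\eta$, the lemma follows.
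\end{IEEEproof}

\begin{definition}\label{def:typical}
Let $h$ be finite, $\delta>0$ and $0<\epsilon<1/2$. The \emph{typical part} of a stratum is
\[
T^{(n)}_\delta(\V y)=\Big\{\V x\in\Sigma_{\V y}:\Big|-\frac1n\ln f_n(\V x)-h\Big|\le\delta\Big\}.
\]
The set $A^{(n)}_{\delta,\epsilon}$ of \emph{typical profiles} consists of the words $\V y$ such that
\[
\Big|\frac{m(\V y)}n-\bar m\Big|\le\delta,\qquad
\Big|-\frac1n\ln Q_n(\V y)-h_Y\Big|\le\delta,\qquad
\rho_n\big(T^{(n)}_\delta(\V y)\big)\ge(1-\epsilon)Q_n(\V y).
\]
\end{definition}

\subsection{Asymptotic equipartition}

\begin{theorem}\label{thm:main}
Let $X$ be a stratified source whose shared dimension $\Gamma$ is a.s.\ finite.
\begin{enumerate}
\item For all $n$, $0\le D_n-\sum_{j=1}^nM_j\le\Gamma$. In particular $D_n/n\to\bar m$ a.s.
\item The upper limit $h=\limsup I_n/n$ is a.s.\ constant. If $h<\infty$, then $I_n/n\to h$ in probability, and the convergence is almost sure unless $\liminf I_n/n=-\infty$ a.s. In particular \eqref{eq:iff} holds.
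\item Suppose that $h$ is finite, and fix $\delta>0$ and $0<\epsilon<1/2$. The total variation distance between $\rho_n$ and its restriction to $\bigcup_{\V y\in A^{(n)}_{\delta,\epsilon}}T^{(n)}_\delta(\V y)$ tends to zero. For large $n$,
\begin{equation}\label{eq:count}
(1-\epsilon)\e^{n(h_Y-\delta)}\le|A^{(n)}_{\delta,\epsilon}|\le\e^{n(h_Y+\delta)} .
\end{equation}
Every $\V y\in A^{(n)}_{\delta,\epsilon}$ satisfies
\begin{equation}\label{eq:volume}
(1-\epsilon)\e^{n(h-h_Y-2\delta)}\le\Hm^{m(\V y)}\big(T^{(n)}_\delta(\V y)\big)\le\e^{n(h-h_Y+2\delta)} .
\end{equation}
Moreover, for such $\V y$, every Borel set $B\subset\Sigma_{\V y}$ with $\rho_n(B)\ge2\epsilon Q_n(\V y)$ has $\Hm^{m(\V y)}(B)\ge\epsilon\,\e^{n(h-h_Y-2\delta)}$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
Part 1 follows from \eqref{eq:YM} and Birkhoff's theorem. Part 2 combines Lemma~\ref{lem:const} and Proposition~\ref{prop:rate}.

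For part 3, let $\beta_n=\Pp(|I_n/n-h|>\delta)$, which tends to zero. The profile $\V Y$ meets the first two conditions of Definition~\ref{def:typical} with probability tending to one, by part 1 and Lemma~\ref{lem:profile}. It violates the third with probability at most $\beta_n/\epsilon$, by Markov's inequality. So $Q_n(A^{(n)}_{\delta,\epsilon})\to1$. This gives \eqref{eq:count} and, since $\beta_n\to0$, the claim on total variation.

On $\Sigma_{\V y}$ we have $\rho_n=f_n\Hm^{m(\V y)}$. Hence every Borel set $B'\subset T^{(n)}_\delta(\V y)$ satisfies
\begin{equation}\label{eq:sandwich}
\rho_n(B')\,\e^{n(h-\delta)}\le\Hm^{m(\V y)}(B')\le\rho_n(B')\,\e^{n(h+\delta)} .
\end{equation}
Taking $B'=T^{(n)}_\delta(\V y)$ gives \eqref{eq:volume}. For the last claim take $B'=B\cap T^{(n)}_\delta(\V y)$, whose probability is at least $\epsilon Q_n(\V y)$.
\end{IEEEproof}

\section{Scope of the theorem}\label{sec:scope}

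\subsection{Connection with the known equipartition theorems}

Let the letters be independent with a stratified law $\rho$ of finite entropy, and put $q_m=\rho(E_m)$. For suitable carriers, a product of Hausdorff measures is the Hausdorff measure of the product (\cite[Lem.~27]{Koliander}, \cite[Lem.~6]{Vigneaux}). Hence $D_n=\sum_jD(X_j)$ and $I_n=\sum_jI(X_j)$. It follows that $\Gamma=0$ and $Y_j=M_j=D(X_j)$, and that $\Sigma_{\V y}=E_{y_1}\times\cdots\times E_{y_n}$ up to a null set. Also $h=H_\mu(\rho)$ and $h_Y=H(Y)$, so $h-h_Y=H(X|Y)$ by the chain rule \cite[Lem.~4]{Vigneaux}.

Given $\eta_n\to0$, a word $\V y$ is \emph{strongly typical} if $Q_n(\V y)>0$ and $|N(m;\V y)/n-q_m|\le\eta_n$ for all $m$. Such a word has $m(\V y)=n\bar m+O(n\eta_n)$. With $\eta_n=n^{-1/2+\xi}$ and $0<\xi<1/2$, the corresponding sets $T^{(n)}_\delta(\V y)$ are the doubly typical strata of \cite{Vigneaux}.

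\begin{corollary}\label{cor:iid}
In this memoryless setting, fix $\delta>0$ and $0<\epsilon<1/2$. For large $n$, every strongly typical word belongs to $A^{(n)}_{\delta,\epsilon}$. Uniformly over these words,
\[
H(X|Y)-o(1)\le\frac1n\ln\Hm^{m(\V y)}\big(T^{(n)}_\delta(\V y)\big)\le H(X|Y)+\delta+O(\eta_n).
\]
\end{corollary}
\begin{IEEEproof}
We have $-\frac1n\ln Q_n(\V y)=h_Y+O(\eta_n)$, so the first two conditions of Definition~\ref{def:typical} hold for large $n$. Given $\V Y=\V y$, the variables $I(X_j)$ are independent. For each $m$ with $q_m>0$, exactly $N(m;\V y)\ge n(q_m-\eta_n)$ of them have the law of $I_1$ given $D_1=m$. Apply the weak law of large numbers in each of these finitely many groups. It shows that $I_n/n$ tends to $\sum_mq_m\Ex(I_1\mid D_1=m)=h$ in conditional probability, uniformly in $\V y$. This gives the third condition.

The upper bound now follows from \eqref{eq:sandwich}. The lower bound follows from \eqref{eq:volume} applied with an arbitrarily small $\delta'<\delta$, since $T^{(n)}_{\delta'}(\V y)\subset T^{(n)}_\delta(\V y)$.
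\end{IEEEproof}

The next corollary identifies $h$ through the block entropies. The cases $D_n=0$ and $D_n=nd$ are the Shannon--McMillan--Breiman theorem and the Barron--Orey theorem for Lebesgue densities, with finite block entropies.

\begin{corollary}
Let $X$ be a stratified source such that every $I_n$ is integrable and $n\mapsto\Ex D_n$ is affine for $n\ge r$, for some $r$. Then $\Gamma<\infty$, and a.s.\ $I_n/n\to h=\lim_n\Ex I_n/n\in[-\infty,\infty)$.
\end{corollary}
\begin{IEEEproof}
We have $\Ex\kappa(0,k)=2\Ex D_k-\Ex D_{k+1}-\Ex D_{k-1}=0$ for $k>r$. So every link has $v-u\le r$. Hence $\Gamma<\infty$ and $(-r,0)$ separates.

Put $i_k=I_{-k,1}-I_{-k,0}$. For $k\ge r$, \eqref{eq:supermart} shows that $(\e^{i_l-i_k})_{l\ge k}$ is a supermartingale. The maximal inequality implies that $i^*=\sup_{l\ge r}i_l$ is integrable. Fatou's lemma gives $\Ex\e^{J_1-i_k}\le1$, whence $\Ex J_1\le\Ex i_k$. The reverse Fatou lemma gives $\limsup\Ex i_k\le\Ex J_1$. Therefore $\Ex I_{k+1}-\Ex I_k=\Ex i_k\to\Ex J_1$.

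Finally, $I_n\le I_r+\sum_{j=r}^{n-1}i^*\circ\theta^j$, so $h<\infty$. Part 3 of Proposition~\ref{prop:rate} completes the proof.
\end{IEEEproof}

\subsection{Piecewise polynomial systems}

A map is \emph{piecewise polynomial} (or affine) if its domain has a finite Borel partition such that the map agrees with a polynomial (or affine) map on each piece. Consider a system with state $\xi_j\in\Rr^p$ and input vectors $V,Z_1,Z_2,\dots$, given by
\begin{equation}\label{eq:system}
\xi_0=\psi(V),\qquad(\xi_j,X_j)=\varphi(\xi_{j-1},Z_j)\quad(j\ge1).
\end{equation}

\begin{theorem}\label{thm:systems}
Let $X$ be stationary and ergodic. Suppose that $(X_j)_{j\ge1}$ can be realized by \eqref{eq:system}, where $\psi$ and $\varphi$ are piecewise polynomial and $(V,Z_1,\dots,Z_n)$ has a Lebesgue density for every $n$.
\begin{enumerate}
\item $X$ is a stratified source and $\Gamma\le p$.
\item If $\Ex\ln(1+|X_1|)<\infty$, then $h<\infty$. Thus $I_n/n\to h\in[-\infty,\infty)$ in probability.
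\item Suppose in addition that $\psi$ and $\varphi$ are piecewise affine with rational linear parts. Suppose also that the $Z_j$ are i.i.d.\ and independent of $V$, with finite differential entropy and $\Ex\ln(1+|Z_1|)<\infty$. Then $h$ is finite and $I_n/n\to h$ a.s.
\end{enumerate}
\end{theorem}

The signal in \eqref{eq:hold} has the form \eqref{eq:system}. So does any piecewise polynomial function of a sliding window of an ergodic process with Lebesgue densities: the state stores the most recent inputs. Examples are median filters, convolutional networks with rectified linear units, and moving averages of i.i.d.\ discrete-continuous noise with finitely many atoms.

\subsection{Sharpness}

\begin{theorem}\label{thm:sharp}
Let $\gamma(n)\ge0$ be nondecreasing and unbounded. There are a stratified source with values in $[0,1)$ and a constant $C$ such that a.s.
\[
\Gamma_n\le\gamma(n)\quad\text{and}\quad0\le I_n\le Cn\qquad\text{for all }n\ge1,
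\]
but there is no sequence of constants $c_n$ for which $I_n/n-c_n\to0$ in probability.
\end{theorem}
\begin{IEEEproof}
Choose powers of two $2\le L_1<L_2<\cdots$ with $L_{k+1}/L_k\to\infty$ and $\gamma(L_k/2)\ge k$. Choose reals $\alpha_k$ such that $1,\alpha_1,\alpha_2,\dots$ are linearly independent over the rationals. Let $Z$ be a Haar distributed $2$-adic integer, and let $\Theta_k$ and $U_j$ be uniform on $[0,1)$, all independent.

Call $j$ a \emph{mark of level $k$} if $Z+j\equiv L_k/2\pmod{L_k}$. A position has at most one level. The mark is \emph{even} if this congruence also holds modulo $2L_k$, and \emph{odd} otherwise. Marks of level $k$ are $L_k$ apart and alternate in parity. Define, modulo one,
\[
X_j=\begin{cases}
\Theta_k+j\alpha_k&\text{at an even mark of level }k,\\
2^{L_k}(\Theta_k+j\alpha_k)&\text{at an odd mark of level }k,\\
U_j&\text{elsewhere.}
\end{cases}
\]
The rotation of $(Z,\Theta_1,\Theta_2,\dots)$ by $(1,\alpha_1,\alpha_2,\dots)$ is ergodic, because no nontrivial character equals one at this element. The process $X$ is a factor of the product of this rotation with a Bernoulli shift. It is therefore stationary and ergodic.

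Given $Z$, the block $X_{0,n}$ splits into independent groups: one for each level present and one for each unmarked position. A group with a single letter is uniform on $[0,1)$. A larger group of level $k$ has $u\ge1$ even and $v\ge1$ odd marks. It is an injective piecewise affine function of $\Theta_k$, so it is uniform on a finite union of segments of total length $(u+4^{L_k}v)^{1/2}$. This length lies between $2^{L_k}$ and $\sqrt n\,2^{L_k}$.

The conditional law of the block is thus the normalized Hausdorff measure on a set $P_Z$ whose dimension is the number of groups. Its volume $v_n\ge1$ satisfies
\begin{equation}\label{eq:vn}
\ln v_n=\ln2\sum_{k\in\mathcal K_n}L_k+O(\ln^2(2n)),
\end{equation}
where $\mathcal K_n$ is the set of levels with at least two marks in the block. These levels have $L_k<n$, so the sum is at most $2n$.

The conditional law depends only on $Z$ modulo $2L_k$, for the largest $L_k<n$; if there is no such level, it does not depend on $Z$. So $\rho_n$ is a uniform mixture of at most $2n$ of these measures. It is therefore stratified, $D_n$ is the number of groups, and
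\begin{equation}\label{eq:Inbounds}
0\le I_n\le\ln v_n+\ln(2n)\le Cn .
\end{equation}
Moreover $\Ex(v_n\e^{-I_n}\mid Z)=\int_{P_Z}f_n\dd\Hm^{D_n}\le1$. Hence $I_n\ge\ln v_n-\ln n$ with probability at least $1-1/n$, and $(I_n-\ln v_n)/n\to0$ in probability.

Take $n=3L_k/2$. Level $k$ belongs to $\mathcal K_n$ with probability $1/2$. No higher level belongs to it, and the lower levels contribute $o(n)$ to \eqref{eq:vn}. Along these $n$, the law of $I_n/n$ thus converges to the uniform law on the two points $0$ and $\frac23\ln2$. This rules out every centering $c_n$.

Finally, $\Gamma_n$ counts the levels with marks in both $(-n,0]$ and $(0,n]$. If $k$ is the largest such level, then $L_k<2n$. So $\Gamma_n\le k\le\gamma(L_k/2)\le\gamma(n)$.
\end{IEEEproof}

\begin{remark}
The exception in part 2 of Theorem~\ref{thm:main} does occur with finite $h$. Let $\Pp(G=k)=2^{-k}$ for $k\ge1$, and let $U$ be independent of $G$ and uniform on $[0,1]$. Concatenate independent copies of the two-letter word $(-G,U\e^{-2^G}),(G,U)$, with a uniformly random parity of the origin. This source in $\Rr^2$ has $\Gamma\le1$. A complete word adds $G\ln2+O(1)$ to $I_n$, so $h$ is finite. An unfinished word at the right end adds $G\ln2-2^G$. Since $\Ex2^G=\infty$, the second Borel--Cantelli lemma gives $\liminf I_n/n=-\infty$.
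\end{remark}

\section{Final remarks}

Two questions are left unanswered. First, part 2 of Theorem~\ref{thm:systems} allows $h=-\infty$, and we do not know whether the rationality assumption in part 3 is needed to exclude this. Second, for random fields the dimension shared across a cut can grow with the size of the cut. In view of Theorem~\ref{thm:sharp}, a version of Theorem~\ref{thm:main} for fields seems to require a different kind of hypothesis.

\appendices
\section{Proof of Theorem \ref{thm:systems}}

Write $U_n=(V,Z_1,\dots,Z_n)$, a vector with $O(n)$ coordinates. The letter $c$ denotes constants that do not depend on $n$ and may change from line to line. A \emph{pattern} $\sigma$ lists the pieces of $\psi$ and $\varphi$ used up to time $n$. There are at most $c^n$ patterns. On the event that $\sigma$ is used, $X_{0,n}=\Phi_\sigma(U_n)$ for a polynomial map $\Phi_\sigma$. On any Euclidean space we use the weight $w(x)=\prod_i(1+x_i^2)^{-1}$, whose integral over $\Rr^k$ is $\pi^k$.

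\begin{IEEEproof}[Proof of part 1]
The differential of $\Phi_\sigma$ attains its maximal rank $m_\sigma$ on an open set $O_\sigma$ of full Lebesgue measure. By the constant rank theorem, $E_\sigma=\Phi_\sigma(O_\sigma)$ is a countable union of $m_\sigma$-dimensional submanifolds, and $\Phi_\sigma$ maps absolutely continuous measures to measures absolutely continuous with respect to $\Hm^{m_\sigma}|_{E_\sigma}$. Summing over patterns shows that $\rho_n$ is stratified.

The same reasoning applies to every sub-block. Its dimension is a.s.\ the dimension of the span of the differentials of its coordinates, computed with the pattern fixed. Consider a block of length $2n$. The span for $X_{0,n}$ lies in the span of the coordinates of $\mathrm dU_n$, and so do the coordinates of $\mathrm d\xi_n$. The span for $X_{n,2n}$ lies in that of $\mathrm d\xi_n,\mathrm dZ_{n+1},\dots,\mathrm dZ_{2n}$. The intersection of the two spans is therefore contained in the span of $\mathrm d\xi_n$. Thus $D_{0,n}+D_{n,2n}-D_{0,2n}\le p$, and stationarity gives $\Gamma_n\le p$.
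\end{IEEEproof}

\begin{IEEEproof}[Proof of part 2]
We use two facts about the degree of a complex affine algebraic set, defined as the sum of the degrees of its irreducible components \cite{Heintz}. The degree of an intersection is at most the product of the degrees. The degree does not increase on taking the Zariski closure of a linear image.

Fix $\sigma$ and write $m=m_\sigma$. The recursion \eqref{eq:system} consists of $O(n)$ equations of bounded degree in the inputs, states and outputs. Its complex solution set thus has degree at most $c^n$. The same bound holds for the closure $\mathcal V$ of its projection to the outputs. The set $\mathcal V$ is irreducible, has dimension $m$, and contains $E_\sigma$.

Suppose $m\ge1$, and let $\Pi$ be the projection onto some $m$ output coordinates. Outside a proper algebraic subset of $\mathbb C^m$, the fibres of $\Pi|_{\mathcal V}$ are finite, and then they have at most $c^n$ points. The real points of the exceptional subset are Lebesgue null. Let $\operatorname{Jac}\Pi$ be the Jacobian of $\Pi$ along $E_\sigma$. Since $w(x)\le w(\Pi x)$, the area formula \cite[Thm.~2.91]{AFP} gives
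\[
\int_{E_\sigma}w\operatorname{Jac}\Pi\dd\Hm^m\le c^n\pi^m .
\]
By the Cauchy--Binet formula $\sum_\Pi(\operatorname{Jac}\Pi)^2=1$, so $\sum_\Pi\operatorname{Jac}\Pi\ge1$. There are at most $2^{nd}$ projections. Hence $\int_{E_\sigma}w\dd\Hm^m\le c^n$. This bound is trivial for $m=0$, when $E_\sigma$ is a point.

Since $f_n>0$ on $E_{n,m}$, the sets $E_\sigma$ with $m_\sigma=m$ cover $\Hm^m$-almost all of $E_{n,m}$. Therefore
\[
\Ex\big(w(X_{0,n})\e^{I_n}\big)=\sum_m\int_{E_{n,m}}w\dd\Hm^m\le c^n .
\]
By Markov's inequality and the Borel--Cantelli lemma, $I_n\le n\ln c+2\ln n-\ln w(X_{0,n})$ for all large $n$. The last term is a Birkhoff sum of an integrable function. So $h<\infty$, and Theorem~\ref{thm:main} applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of part 3]
We bound minors from below by integrality, as in L\"uck's approximation theorem \cite{Lueck}. For a fixed pattern, the recursion is a linear system $Lv=Pu+b$, where $u$ lists the inputs and $v$ lists the states and outputs. The matrix $L$ is triangular with unit diagonal. The entries of $L$ and $P$ have a common denominator that does not depend on $n$ or $\sigma$. A minor of the linear part of $\Phi_\sigma$ has the form
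\[
\det(\Pi L^{-1}P')=\pm\det\begin{pmatrix}L&P'\\ \Pi&0\end{pmatrix},
\]
where $\Pi$ selects rows and $P'$ consists of columns of $P$. The matrix on the right has size $O(n)$. Hence every nonzero minor has absolute value at least $c^{-n}$.

Choose a nonzero minor of order $m_\sigma$, and integrate first over the input variables that correspond to its columns. Since $\Pi$ does not increase $\Hm^{m_\sigma}$, every Borel set $B$ satisfies
\begin{equation}\label{eq:preimage}
\int_{\Phi_\sigma^{-1}(B)}w(u)\dd u\le c^n\,\Hm^{m_\sigma}(B).
\end{equation}
For $m_\sigma=0$ this is immediate.

Let $g_n$ be the density of $U_n$. By the strong law of large numbers, there is a constant $c_0$ such that $g_n(U_n)\le c_0^nw(U_n)$ for all large $n$, a.s. For $t>0$, the set $B_m=\{\V x\in E_{n,m}:f_n(\V x)>\e^{tn}\}$ has $\Hm^m(B_m)\le\e^{-tn}$. Summing \eqref{eq:preimage} over the patterns, with $B=B_{m_\sigma}$, gives
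\[
\Pp\big(I_n<-tn,\ g_n(U_n)\le c_0^nw(U_n)\big)\le c^n\e^{-tn},
\]
where $c$ does not depend on $t$. For large $t$ these bounds are summable, so $\liminf I_n/n\ge-t$ a.s. Together with part 2 and Theorem~\ref{thm:main}, this proves the claim.
\end{IEEEproof}

\begin{thebibliography}{99}

\bibitem{Koliander} G.~Koliander, G.~Pichler, E.~Riegler, and F.~Hlawatsch, ``Entropy and source coding for integer-dimensional singular random variables,'' \emph{IEEE Trans. Inf. Theory}, vol.~62, pp.~6124--6154, 2016.

\bibitem{Vigneaux} J.~P. Vigneaux, ``Typicality for stratified measures,'' arXiv:2212.10809, 2022.

\bibitem{Vigneaux2} J.~P. Vigneaux, ``On the entropy of rectifiable and stratified measures,'' arXiv:2306.00305, 2023.

\bibitem{Barron} A.~R. Barron, ``The strong ergodic theorem for densities: generalized Shannon--McMillan--Breiman theorem,'' \emph{Ann. Probab.}, vol.~13, pp.~1292--1303, 1985.

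\bibitem{Orey} S.~Orey, ``On the Shannon--Perez--Moy theorem,'' \emph{Contemp. Math.}, vol.~41, pp.~319--327, 1985.

\bibitem{LIDL} P.~Tempczyk, R.~Michaluk, {\L}.~Garncarek, P.~Spurek, J.~Tabor, and A.~Goli\'nski, ``LIDL: local intrinsic dimension estimation using approximate likelihood,'' arXiv:2206.14882, 2022.

\bibitem{Brosse} N.~Brosse and A.~S. Dalalyan, ``Boundary-layer asymptotics for Gaussian-smoothed singular measures,'' arXiv:2607.04514, 2026.

\bibitem{AlgoetCover} P.~H. Algoet and T.~M. Cover, ``A sandwich proof of the Shannon--McMillan--Breiman theorem,'' \emph{Ann. Probab.}, vol.~16, pp.~899--909, 1988.

\bibitem{Tanny} D.~Tanny, ``A zero-one law for stationary sequences,'' \emph{Z. Wahrsch. Verw. Gebiete}, vol.~30, pp.~139--148, 1974.

\bibitem{ARMA} M.-A. Charusaie, S.~Rini, and A.~Amini, ``ARMA processes with discrete-continuous excitation: compressibility beyond sparsity,'' arXiv:2406.06349, 2024.

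\bibitem{Kieffer} J.~C. Kieffer, ``A counterexample to Perez's generalization of the Shannon--McMillan theorem,'' \emph{Ann. Probab.}, vol.~1, pp.~362--364, 1973; correction, vol.~4, 1976.

\bibitem{AFP} L.~Ambrosio, N.~Fusco, and D.~Pallara, \emph{Functions of Bounded Variation and Free Discontinuity Problems}. Clarendon Press, 2000.

\bibitem{Williams} D.~Williams, \emph{Probability with Martingales}. Cambridge Univ. Press, 1991.

\bibitem{Petersen} K.~Petersen, \emph{Ergodic Theory}. Cambridge Univ. Press, 1983.

\bibitem{ForneyTrott} G.~D. Forney and M.~D. Trott, ``The dynamics of group codes: state spaces, trellis diagrams, and canonical encoders,'' \emph{IEEE Trans. Inf. Theory}, vol.~39, pp.~1491--1513, 1993.

\bibitem{Heintz} J.~Heintz, ``Definability and fast quantifier elimination in algebraically closed fields,'' \emph{Theoret. Comput. Sci.}, vol.~24, pp.~239--277, 1983.

\bibitem{Lueck} W.~L\"uck, ``Approximating $L^2$-invariants by their finite-dimensional analogues,'' \emph{Geom. Funct. Anal.}, vol.~4, pp.~455--481, 1994.

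\end{thebibliography}
\end{document}
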